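# Folded Scaled PCA: Forecasting with Weak Factors under Unknown Persistence in Gaussian Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops a scaled principal component forecast for persistent predictors. The model is Gaussian, with a fixed number of factors, cross-sectionally independent errors, and series that are stationary after a fixed number of differences. Each error may be stationary, local to unity or fractionally integrated, with its own unknown persistence. The factors may be both persistent and weak. For arbitrary bounded loadings, we bound the out-of-sample excess error by an explicit integral of factor strength over frequencies, plus a term of order $\log^4(NT)/T$. For sparse random loadings, outside a logarithmic window of loading sizes, this integral is minimax optimal up to a constant for every admissible profile of error spectra. In that setting, persistence changes the optimal rate but not the factor strength needed for consistency. For factors of comparable strength, we extend the consistency result to mildly integrated cycles of unknown frequency. The main device is to fold each series about a date, which splits its error into two exactly independent parts.

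*JEL codes:* C22, C38, C53

*Keywords:* Forecasting, Scaled PCA, Weak Factors, Unit Roots, Long Memory, Minimax Rate

## 1 Introduction

Factor forecasts average many noisy predictors so that the noise cancels. Two features of economic data get in the way. Factors are often weak, so the right weights are hard to learn. Predictors are often persistent, so their errors create principal components that look like factors (Onatski and Wang, 2021). The scaled principal component analysis (sPCA) of Huang, Jiang, Li, Tong, and Zhou (2022) addresses the first problem by letting the target determine the weights. Those authors warn that both sPCA and PCA can fail when the errors or the irrelevant factors are local to unity or fractionally integrated. They leave open the construction of a method that is immune to persistence.

This paper constructs such a method for Gaussian panels with cross-sectionally independent errors, and determines how accurate any method can be. We call it the folded sPCA. It needs the number of factors and an upper bound on the order of integration, and nothing else about the dynamics.

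The method rests on a symmetry. If a Gaussian series $e_t$ has stationary differences, then the differences of $e_t+e_{-t}$ are independent of those of $e_t-e_{-t}$, however long the memory. Weights learned from one part can therefore be applied to the other without overfitting. We scale the predictors separately in each frequency band, extract components from the product of the two parts, and combine the resulting indices by a recursive regression.

Our main result, Proposition 1, is a finite-sample bound for arbitrary bounded loadings and errors that are persistent at frequency zero. Its content is easiest to see when a random fraction $s$ of the $N$ predictors has standardized loadings of size $a$. Let $\varphi_i$ be the spectrum of the $i$-th error. With $T$ periods, the minimax excess mean square forecast error has order

$$
\int_0^\pi\frac{d\omega}{1+\kappa\, n(\omega)}+\frac1T,\qquad
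n(\omega)=\sum_{i=1}^N\frac{\varphi_i(\pi)}{\varphi_i(\omega)},\qquad
\kappa=\begin{cases}sa^2,&a^2T>1,\\ s^2a^4T,&a^2T\le1.\end{cases}\tag{1}
$$

The folded sPCA attains the first term up to a constant and the second up to a factor $\log^4(NT)$. The one exception is small $s$ with $1<a^2T\lesssim\log^2(NT)$, where our bounds do not meet. In (1), persistence enters only through $n(\omega)$, and weakness only through $\kappa$. Persistent irrelevant factors do not increase the rate. The formula also covers loadings too small to be detected one at a time.

Earlier work largely treats the two problems separately. On weak factors, Bai and Ng (2023) show that PCA is consistent at strength $N^\nu$ if $N^{1-\nu}/T\to0$, under weakly dependent errors. Our forecast is consistent if $\nu>0$, $N^{1-2\nu}/T\to0$ and $\log^4N=o(T)$, even with integrated errors. Their assumptions, unlike ours, allow non-Gaussian and cross-correlated errors. Giglio, Xiu, and Zhang (2023) and Hounyo and Li (2026) relax strength conditions by screening, following Bair et al. (2006) and Bai and Ng (2008). Lyu and Yuan (2026) do so by temporal weighting, and Gao and Tsay (2023) add lags to the sPCA.

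On persistence, Bai and Ng (2004) apply PCA to differences, and Hamilton, Ma, and Xi (2026) apply it to univariate forecast errors. Ammon, Hartl, and Tschernig (2026) study fractionally integrated factors, and Breitung and Tenhofen (2011) use generalized least squares for autocorrelated errors. To our knowledge, none of these papers gives the optimal forecast rate under weakness and persistence together.

Several ingredients are borrowed. The independence of the folded parts is the Gaussian form of a classical fact about centrosymmetric matrices (Cantoni and Butler, 1976). Ciganovic, D'Amario, and Tancioni (2026) use time reversibility for cross-fitting in a different way, by reversing auxiliary blocks. Extracting components from the product of two independent samples follows Yata and Aoshima (2010), and weighting by frequency goes back to Hannan (1963).

Section 2 presents the method and its properties. Section 3 works out examples, and Section 4 concludes. All proofs are in the Appendix.

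## 2 Methodology

### 2.1 Folded sPCA Method

We observe $X_{i,t}$ and $y_t$ for $t=1,\dots,T$, and forecast $y_{T+1}$ in the model

$$
X_{i,t}=\mu_i(t)+\lambda_i'f_t+e_{i,t},\qquad y_{t+1}=\alpha(t)+\beta'f_t+\epsilon_{t+1}.\tag{2}
$$

The $r$-vector $f_t$ contains both relevant and irrelevant factors; the latter have zero entries in $\beta$. The trends $\mu_i$ and $\alpha$ are unknown polynomials of degree less than a fixed integer $D\ge1$. Write $Y_t=y_{t+1}$ and $\ell=\log(NT)$.

Let $L$ be the lag operator, and let $J$ be the largest integer with $2^J\le T/\ell^2$. For $0\le j\le J$, define the one-sided filters

$$
A_j=2^{-j}\sum_{k=1}^{2^j}L^k,\qquad \Delta_j=(1-A_j)^D,\qquad B_0=\Delta_0,\quad B_j=\Delta_j-\Delta_{j-1}\ \ (j\ge1).
$$

The filter $B_j$ isolates frequencies near $\omega_j=\pi2^{-j}$. It is divisible by $\Delta_0=(1-L)^D$, so it removes the trends. For $j\ge1$ it has no lag-zero term.

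Choose a date as the origin, relabel it $0$, and fold every series about it:

$$
x_t^\pm=(x_t\pm x_{-t})/\sqrt2 .
$$

Put $m=\lfloor T/13\rfloor$, and define the blocks $I_1=(m,2m]$, $I_2=(3m,4m]$ and $I_3=(5m,6m]$. Assign each predictor to group $\mathcal N_1$ or $\mathcal N_2$ by a fair coin. The forecast is built in four steps.

1. **Scale.** Let $U_{ij}=(B_jX^+_{i,t})_{t\in I_1}$. Let $\hat v_{ij}$ be the smallest mean squared residual from regressing $U_{ij}$ on at most $r$ of the vectors $U_{kj}$, $k\ne i$. Let $\hat\rho_i$ be the cosine between $U_{i0}$ and $(B_0Y_t^+)_{t\in I_1}$, and put $\tau=\ell/\sqrt T$. For band $j$, form two sets of scales,
$$
d_i=\frac1{2^j\hat v_{ij}}\qquad\text{and}\qquad d_i=\frac{1\{|\hat\rho_i|\ge\tau\}}{2^j\hat v_{ij}}.\tag{3}
$$

2. **Extract.** Let $Z_i^\pm=(\Delta_0X^\pm_{i,t})_{t\in I_2}$. For each band, each set of scales, and each power of two $\mu\in[1,2NT]$, compute
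$$
S=\Big(\sum_{i=1}^Nd_iZ_i^+Z_i^{+\prime}+m\mu I\Big)^{-1/2},\qquad K=\sum_{i\in\mathcal N_1}d_iZ_i^-Z_i^{+\prime}S .
$$
Let $V$ hold the leading $r$ right singular vectors of $K$. Form the $r$ indices
$$
\sum_{i\in\mathcal N_2}w_i\,B_jX^-_{i,t},\qquad w_i=d_iV'SZ_i^+ .\tag{4}
$$

3. **Regress.** Repeat Steps 1 and 2 with the signs $+$ and $-$ exchanged. Let $x_t$ collect all the indices, together with $B_jY_t^\pm$ for $1\le j\le J$. These are all known at date $t$. With $z_t=\Delta_0Y_t$ and sums taken within $I_3$, set
$$
\hat z_t=x_t'\Big(I+\sum_{k\le t}x_kx_k'\Big)^{-1}\sum_{k<t}x_kz_k .\tag{5}
$$
Forecast $Y_t$ by $\hat z_t+(1-\Delta_0)Y_t$.

4. **Average.** There are $m$ origins that place the last observed date in $I_3$. The forecast $\hat y$ of $y_{T+1}$ is the average of the $m$ resulting forecasts.

For fixed $r$, the running time is polynomial in $N$ and $T$.

### 2.2 Assumptions

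We say that a process $x$ has spectrum $\varphi$ if $\Delta_0x$ is a centered stationary Gaussian process with spectral density $\{2\sin(\omega/2)\}^{2D}\varphi(\omega)$. Densities are normalized so that white noise of variance $\sigma^2$ has spectrum $\sigma^2$. Starting values are unrestricted.

Fix $M\ge1$. The positive constants $c$, $C$ and $T_0$ depend only on $(r,D,M)$ and may change from line to line.

**Assumption 1:** The spectrum $\Phi$ of $f$ satisfies $M^{-1}I\preceq\Phi(\omega)\preceq M(\pi/\omega)^{2D}I$.

**Assumption 2:** The spectrum $\varphi_i$ of $e_i$ satisfies, for $0<\omega\le\omega'\le\pi$,
$$
M^{-1}\le\varphi_i(\omega)/\varphi_i(\omega')\le M(\omega'/\omega)^{2D}.
$$
We write $\sigma_i^2=\varphi_i(\pi)>0$.

**Assumption 3:** The processes $f,\epsilon,e_1,\dots,e_N$ are independent. The $\epsilon_t$ are i.i.d. $N(0,\sigma_\epsilon^2)$ with $M^{-1}\le\sigma_\epsilon\le M$. Moreover, $|\lambda_i|\le M\sigma_i$ and $|\beta|\le M$.

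Assumption 2 covers fractional integration of any order in $[0,D]$ and a first-order autoregression with any root in $[0,1]$. It also covers sums of independent such processes, and multiplication of the spectrum by any function bounded above and below. No smoothness is required, and every predictor may be different. Assumption 1 allows integrated and cointegrated factors.

We measure accuracy out of sample by

$$
\mathcal R(\hat y)=\sup E(y_{T+1}-\hat y)^2-\sigma_\epsilon^2,
$$

where the supremum is over trends and starting values. The error of the folded sPCA does not depend on them.

### 2.3 Forecasting Performance

#### 2.3.1 Attainable Accuracy

For a set $\mathcal S$ of predictors, define its strength and its effective size at frequency $\omega$ by

$$
\theta_{\mathcal S}(\omega)=\lambda_{\min}\Big(\sum_{i\in\mathcal S}\frac{\lambda_i\lambda_i'}{\varphi_i(\omega)}\Big),\qquad n_{\mathcal S}(\omega)=\sum_{i\in\mathcal S}\frac{\sigma_i^2}{\varphi_i(\omega)} .
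$$

We drop the subscript when $\mathcal S$ is the whole panel. Let $\rho_i$ be the correlation between $\Delta_0X_{i,t}$ and $\Delta_0y_{t+1}$. Put $\mathcal S=\{i:|\rho_i|\ge2\tau\}$ and $\mathcal S'=\{i:|\rho_i|\ge\tau/2\}$. With $0/0=0$, the usable strength at frequency $\omega$ is

$$
\Theta(\omega)=\max\left\{\frac{\theta(\omega)^2}{\theta(\omega)+n(\omega)/T},\ \frac{\theta_{\mathcal S}(\omega)^2}{\theta_{\mathcal S}(\omega)+n_{\mathcal S'}(\omega)/T}\right\}.\tag{6}
$$

**Proposition 1.** *Under Assumptions 1–3, if $T\ge\max(T_0,\ell^4)$, the folded sPCA forecast satisfies*

$$
\mathcal R(\hat y)\le C\int_0^\pi\frac{d\omega}{1+\Theta(\omega)}+\frac{C\ell^4}T .
$$

Three features deserve comment. First, the factors may have very different strengths, and the bound is uniform over their dynamics. Second, the cost of learning the loadings at frequency $\omega$ is $n(\omega)/T$, which can be far below $N/T$. A very persistent predictor therefore does little damage at low frequencies, while it still helps at high frequencies. Third, the two terms in (6) correspond to the two sets of scales in (3). The forecast obtains the better one at each frequency.

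#### 2.3.2 Optimality

We use two benchmarks. The first is a forecaster who knows the parameters. The second must learn the loadings, which follow the *random design*

$$
\lambda_i=a\,\sigma_i\,\delta_i\,\zeta_i,\qquad 0<a\le1 .\tag{7}
$$

Here $\delta_i$ is Bernoulli with mean $s\le1/2$, and $\zeta_i$ is uniform on the unit sphere of $\mathbb R^r$. These draws are independent of each other and of everything else. Under (7), the expectation in $\mathcal R$ includes the loadings, and $\kappa$ is defined in (1).

**Proposition 2.** *Let Assumptions 1–3 hold, with $|\beta|\ge1/M$ and $T\ge T_0$.*

*(a) Any forecast $\tilde y$, even one that knows the loadings, $\beta$ and all the spectra, satisfies*
$$
\mathcal R(\tilde y)\ge c\int_0^\pi\frac{d\omega}{1+\sum_i(\lambda_i'\beta)^2/\varphi_i(\omega)}+\frac cT .
$$

*(b) Under (7) with $\Phi=I$, any forecast $\tilde y$, even one that knows $a$, $s$, $\beta$ and all the spectra, satisfies*
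$$
\mathcal R(\tilde y)\ge c\int_0^\pi\frac{d\omega}{1+\kappa\,n(\omega)}+\frac cT .
$$

Suppose that at each frequency the eigenvalues of $\sum_i\lambda_i\lambda_i'/\varphi_i(\omega)$ are comparable and $n(\omega)\le CT\theta(\omega)$. Part (a) then shows that the folded sPCA is within a constant of the optimal filter with known parameters, apart from the term $\ell^4/T$. The next result matches part (b).

**Proposition 3.** *Let the conditions of Proposition 1 hold under (7), with $|\beta|\ge1/M$. Suppose that $a^2T\le1$, or $a^2T\ge C\ell^2$, or $s\ge1/M$. Then*

$$
\mathcal R(\hat y)\le C\int_0^\pi\frac{d\omega}{1+\kappa\,n(\omega)}+\frac{C\ell^4}T .
$$

*In these regimes, if $\ell^4/T\to0$, a forecast with $\mathcal R\to0$ for all factor spectra in Assumption 1 exists if and only if $\kappa N\to\infty$.*

Thus (1) is the minimax rate over factor dynamics, separately for each profile $(\varphi_1,\dots,\varphi_N)$. The consistency condition $\kappa N\to\infty$ does not involve the profile at all.

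### 2.4 Persistence at Other Frequencies

Seasonal and cyclical persistence violates Assumption 2, and its frequency may differ across predictors. For this case we replace Assumptions 1 and 2 by the following, where $q$ is fixed.

**Assumption 4:**

(i) $\Phi\succeq M^{-1}I$, $\varphi_i\ge\sigma_i^2$ for some $\sigma_i>0$, and $\operatorname{var}(\Delta_0y_t)\le M$.

(ii) There are polynomials $P_0,\dots,P_N$ of degree at most $q$, divisible by $\Delta_0$, with $P_i(0)=1$ and no zeros inside the unit circle. The spectral density of $P_0(L)f$ is at most $MI$, and $\operatorname{var}\{P_i(L)X_{i,t}\}\le M\sigma_i^2$.

(iii) For each fixed $p$, the spectral density of $c(L)X_i$ is $o(T/\ell)$ times its variance. This holds uniformly in frequency, in $i$, and in filters $c$ of degree at most $p$ that are divisible by $\Delta_0$.

(iv) The strength $\theta=\lambda_{\min}(\sum_i\lambda_i\lambda_i'/\sigma_i^2)$ satisfies $\sum_i|\lambda_i|^2/\sigma_i^2\le M\theta$.

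Part (iii) allows the errors and factors to be independent autoregressions of bounded order with roots at any angles, provided their distance from the unit circle is of larger order than $\ell/T$. Such a spectrum changes by a bounded factor over arcs of that length. On any arc, a polynomial of bounded degree is at most a constant times its root mean square.

**Proposition 4.** *For every $\delta>0$ there is a polynomial-time forecast, depending only on $(\delta,r,D,q,M)$, with the following property. Under Assumptions 3 and 4, $\limsup\mathcal R\le\delta$ whenever $T\to\infty$, $\theta\to\infty$ and $\theta^2T/N\to\infty$.*

Proposition 2(b) with $s=1/2$ shows that these two conditions on $\theta$ are already necessary with white-noise errors. We do not claim a rate in this setting.

## 3 Examples

The table evaluates the integral in (1) when $\kappa N\ge2$.

| Idiosyncratic errors | Order of the integral |
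|---|---|
| Integrated of fixed order $d<1/2$ | $(\kappa N)^{-1}$ |
| Integrated of order $1/2$ | $(\kappa N)^{-1}\log(\kappa N)$ |
| Integrated of fixed order $d>1/2$ | $(\kappa N)^{-1/(2d)}$ |
| Autoregressive with root $\varrho\in[0,1]$ | $[\kappa N\{1+\kappa N(1-\varrho)^2\}]^{-1/2}$ |
| $N_0$ white noises, the rest random walks, $1/\kappa\le N_0\le N/2$ | $\kappa^{-1}(N_0N)^{-1/2}$ |

The last row shows that persistent predictors should be kept. Discarding them raises the integral to order $(\kappa N_0)^{-1}$.

Next consider the weak factor design of Huang et al. (2022), in which order $N^\nu$ predictors have nonzero loadings. Suppose that the predictors correlated with the target span the factors, in the sense that $\sum_i\rho_i^2\lambda_i\lambda_i'/\sigma_i^2\succeq cN^\nu I$. Predictors outside $\mathcal S$ contribute only $O(\tau^2N^\nu)$ to this sum. Hence $\theta_{\mathcal S}(\omega)\ge cN^\nu\omega^{2D}$ once $\tau$ is small, while $n_{\mathcal S'}(\omega)\le CN^\nu$.

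Under Assumptions 1–3, Proposition 1 then gives consistency for every $\nu>0$ as $N\to\infty$ with $\log^4N=o(T)$. This covers all four regions of their Figure 1, now with persistent errors and factors. Their result for the sPCA assumes serially independent errors and $N^{1-\nu}/T^2\to0$.

## 4 Conclusion

In Gaussian panels with cross-sectionally independent errors, the folded sPCA adapts to the unknown zero-frequency persistence of every predictor. Under the random design, and outside a logarithmic window of loading sizes, it attains the minimax rate up to logarithms in the $1/T$ term. It then needs no more factor strength for consistency than white noise would require. Exact constants, rates under cyclical persistence, and non-Gaussian or cross-correlated errors remain open.

## Appendix: Proofs

The errors of our forecasts depend on the data only through their $D$-th differences. For the upper bounds we may therefore drop the trends and choose the starting values freely. Since $\Phi\succeq M^{-1}I$, we write $f=f^\circ+\tilde f$, where $f^\circ$ is white noise with variance $M^{-1}I$ and $\tilde f$ is independent of it. Put $u_t=\epsilon_{t+1}$.

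An event is *rare* if its probability is at most $C/T^2$. For $T\ge T_0$, all the filters have degree at most $m$. The three blocks then use the disjoint folded dates $(0,2m]$, $(2m,4m]$ and $(4m,6m]$.

We use two published results.

**Gaussian quadratic forms** (Laurent and Massart, 2000). If $\xi\sim N(0,\Sigma)$, then with probability at least $1-2e^{-x}$,

$$
\big||\xi|^2-\operatorname{tr}\Sigma\big|\le2\sqrt{x\|\Sigma\|\operatorname{tr}\Sigma}+2x\|\Sigma\| .\tag{8}
$$

**Recursive regression** (Vovk, 2001; Azoury and Warmuth, 2001). For any data and any vector $\gamma$, the predictions (5) satisfy

$$
\sum_t(z_t-\hat z_t)^2\le\sum_t(z_t-\gamma'x_t)^2+|\gamma|^2+\sum_tz_t^2h_t .\tag{9}
$$

Here $h_t=x_t'(I+\sum_{k\le t}x_kx_k')^{-1}x_t\in[0,1]$, and $\sum_th_t\le\log\det(I+\sum_tx_tx_t')$. The inequality holds pathwise, so $\gamma$ may depend on the data and on the unknown parameters.

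### A.1 Preliminary Lemmas

In this subsection $x$ is a scalar process with spectrum $\varphi$, and $\tilde x_t=x_{-t}$.

**Lemma 1.** *The processes $\Delta_0x^+$ and $\Delta_0x^-$ are independent. For any filter $c$ divisible by $\Delta_0$, $\operatorname{var}\{c(L)x_t^\pm\}\le2\operatorname{var}\{c(L)x_t\}$.*

*Proof.* Let $\chi=\Delta_0x$ have autocovariance $R$, an even function. Then $\Delta_0\tilde x_t=(-1)^D\chi_{D-t}$, which has the same autocovariance. This gives the variance bound. Moreover,

$$
2\operatorname{cov}(\Delta_0x_k^+,\Delta_0x_t^-)=R(k-t)-R(t-k)+(-1)^D\{R(D-k-t)-R(k+t-D)\}=0 .
$$

The two processes are jointly Gaussian, so they are independent. ∎

**Lemma 2.** *If $\varphi$ satisfies Assumption 2, the spectral density of $B_jx$ is at most $C\varphi(\omega_j)$, and $\operatorname{var}(B_jx_t)\asymp2^{-j}\varphi(\omega_j)$. For any numbers $b_j$,*

$$
\operatorname{var}\Big(\sum_jb_jB_jx_t^\pm\Big)\le C\sum_jb_j^2\,2^{-j}\varphi(\omega_j).\tag{10}
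$$

*Proof.* The gains satisfy $|1-A_j|\le C\omega/\omega_j$ and $|A_j|\le\min(1,C\omega_j/\omega)$. Hence $|B_j|\le C\min\{(\omega/\omega_j)^D,\omega_j/\omega\}$. With $k_j(\omega)=\min(1,\omega_j/\omega)$, Assumption 2 gives

$$
|B_j(\omega)|^2\varphi(\omega)\le C\varphi(\omega_j)k_j(\omega)^2 .
$$

This proves the two upper bounds. Also,

$$
\int_0^\pi k_jk_l\,d\omega\le C(1+|j-l|)\,2^{-|j-l|/2}\,2^{-(j+l)/2}.
$$

The matrix with entries $(1+|j-l|)2^{-|j-l|/2}$ has bounded row sums. Together with Lemma 1, this proves (10).

For the lower bound, expand $1-A_j=\sqrt{-1}\,\omega(2^j+1)/2+O(4^j\omega^2)$. For $j\ge1$ we have $(2^j+1)^D-(2^{j-1}+1)^D\ge2^{(j-1)D}$. So $|B_j|\ge c$ on $[c_0\omega_j/2,c_0\omega_j]$ for a small constant $c_0$, and the same is clear for $j=0$. On this interval, $\varphi\ge\varphi(\omega_j)/M$. ∎

**Lemma 3.** *Let $c$ be divisible by $\Delta_0$. Suppose that $c(L)x$ has variance $v$ and spectral density at most $bv$, where $b\ell\le m$. Let $\xi$ be the vector of $c(L)x^\pm_t$ over one block. Let $\Pi$ be an orthogonal projection of bounded corank that is independent of $\xi$. For any fixed $C_0$, with probability at least $1-(NT)^{-C_0}$,*

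$$
\big||\Pi\xi|^2/(mv)-1\big|\le C\sqrt{b\ell/m}.
$$

*Also, $\|\operatorname{var}\xi\|\le2bv$.*

*Proof.* Both $c(L)x$ and $c(L)\tilde x$ have spectral density at most $bv$, which gives the last claim. The covariances between $c(L)x_t$ and $c(L)\tilde x_t$, as $t$ varies, are distinct Fourier coefficients of a function with modulus $|c|^2\varphi$. By Bessel's inequality their squares sum to at most $bv^2$. Hence $|\operatorname{tr}\operatorname{var}\xi-mv|\le v\sqrt{bm}$. The projection lowers the trace by at most $Cbv$. Now apply (8) with $x=C\ell$. ∎

### A.2 Proof of Proposition 1

Write $\varphi_{ij}=\varphi_i(\omega_j)$, $v_{ij}=\operatorname{var}(B_je_{i,t})$ and $\Theta_j=\Theta(\omega_j)$. Assumption 2 gives $\sigma_i^2\le M\varphi_{ij}$.

**Step 1: the scales.** Let $E_{ij}$ be the error part of $U_{ij}$. Apply Lemma 3 with $b=C2^j$, noting that $b\ell/m\le C/\ell$ is small. A union bound over at most $CN^{r+1}\ell$ choices shows that, outside a rare event, the following hold for all $i$ and $j$:

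- $|E_{ij}|^2\le2mv_{ij}$.
- The squared distance from $E_{ij}$ to the span of the $r$ filtered factors and any $r$ other vectors $E_{kj}$ is at least $mv_{ij}/2$.

The second statement gives $\hat v_{ij}\ge v_{ij}/2$.

For an upper bound we use the maximal volume principle (see Goreinov and Tyrtyshnikov, 2001). Among the vectors $\lambda_k/\sqrt{v_{kj}}$, choose a basis of their span with maximal volume, and call its index set $\mathcal K_j$. By Cramer's rule, every other such vector is a combination of the basis with coefficients $|c_k|\le1$. The factors cancel in $U_{ij}-\sum_{k\in\mathcal K_j}c_k(v_{ij}/v_{kj})^{1/2}U_{kj}$. Hence $\hat v_{ij}\le2(r+1)^2v_{ij}$ for $i\notin\mathcal K_j$.

Next standardize $\Delta_0X_i$ and $\Delta_0Y$. These series, their sum and their difference have bounded spectral densities and variances bounded below. Lemma 3 gives $\max_i|\hat\rho_i-\rho_i|\le C\sqrt{\ell/m}\le\tau/2$ outside a rare event. The selected predictors then include $\mathcal S$ and are included in $\mathcal S'$.

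Fix a band with $\Theta_j\ge C_1$, a large constant. Take the set of scales that attains the maximum in (6), and write $\Theta_j=\theta^2/(\theta+n/T)$ accordingly. Since $C_1\le\theta\le M^3N$, the grid contains some $\mu\in[\theta,2\theta)$, which we use. Removing $\mathcal K_j$ lowers the strength by at most $rM^3$. Therefore, outside a rare event,

$$
d_i\varphi_{ij}\le C\ \text{ for all } i,\qquad H:=\sum_id_i\lambda_i\lambda_i'\succeq c\theta I .\tag{11}
$$

**Step 2: the even part carries enough signal.** Write $Z_i^\pm=F^\pm\lambda_i+\eta_i^\pm$, and define

$$
G=S\sum_id_iZ_i^+\lambda_i'=S(F^+H+R),\qquad R=\sum_id_i\eta_i^+\lambda_i' .
$$

The matrix $R$ need not be small, because $d_i$ depends on $\eta_i^+$. We remove it with an instrument that is used only in the proof.

Split $F^+=F^\circ+\tilde F$ according to $f=f^\circ+\tilde f$. The scales use only the folded dates $(0,2m]$, so $F^\circ$ is independent of $(\tilde F,R)$. Let $\Pi$ project onto the orthogonal complement of the columns of $\tilde F$ and $R$. Apply Lemma 3 to the columns of $F^\circ$ and to their pairwise sums and differences. This gives $F^{\circ\prime}\Pi F^\circ\succeq cmI$ outside a rare event. The matrix $\Gamma=\Pi F^\circ(F^{\circ\prime}\Pi F^\circ)^{-1}$ then satisfies

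$$
\Gamma'F^+=I,\qquad\Gamma'R=0,\qquad\|\Gamma\|^2\le C/m .
$$

The same argument on the odd part, projecting out only its $\tilde f$ component, gives $F^{-\prime}F^-\succeq cmI$.

Outside a rare event we also have

$$
\max_i|Z_i^+|^2/\sigma_i^2\le Cm,\qquad\Big\|\sum_id_i\eta_i^+\eta_i^{+\prime}\Big\|\le C(n+m).\tag{12}
$$

The first bound is Lemma 3. For the second, replace $d_i$ by the larger deterministic weight $C/\varphi_{ij}$ on the set of predictors that defines $n$. The vectors $\eta_i^+/\sqrt{\varphi_{ij}}$ are independent, with variances at most $C(\sigma_i^2/\varphi_{ij})I$. Apply (8) with $x=Cm$ at each point of a $1/4$-net of the unit sphere, which has at most $9^m$ points.

For $b\in\mathbb R^r$ put $v=\Gamma b$. Then $v'S^{-1}Gb=b'Hb$. By (11) and (12),

$$
|S^{-1}v|^2=\sum_id_i(\lambda_i'b+\eta_i^{+\prime}v)^2+m\mu|v|^2\le2b'Hb+C(\theta+n/T)|b|^2\le C\frac\theta{\Theta_j}b'Hb .
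$$

The Cauchy–Schwarz inequality now gives

$$
|Gb|^2\ge c\frac{\Theta_j}\theta\,b'Hb\ge c\,\Theta_j|b|^2 .\tag{13}
$$

**Step 3: the extracted components keep this signal.** Write $G=G_1+G_2$ according to the two groups. Averaging over the coins, and using $\|S\|^2\le1/(m\mu)$ with (11) and (12),

$$
E_{\rm coins}\big\|(G_1-G_2)H^{-1/2}\big\|_F^2=\sum_id_i^2|SZ_i^+|^2\,\lambda_i'H^{-1}\lambda_i\le r\max_i\frac{d_i|Z_i^+|^2}{m\mu}\le\frac C\theta .
$$

By Markov's inequality and (13), with probability at least $1-C/\Theta_j$ given the data,

$$
|(G_1-G_2)b|\le|Gb|/8\quad\text{for all } b .\tag{14}
$$

We have $K=F^-G_1'+W$, where $W=\sum_{i\in\mathcal N_1}d_i\eta_i^-Z_i^{+\prime}S$. Condition on $f$, $\epsilon$, the coins and the even errors. By Lemma 1, $W$ is centered Gaussian. For unit vectors $v_1$ and $v_2$,

$$
\operatorname{var}(v_1'Wv_2)\le C\sum_id_i^2\sigma_i^2(Z_i^{+\prime}Sv_2)^2\le C,
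$$

because $d_i\sigma_i^2\le C$ and $S(\sum_id_iZ_i^+Z_i^{+\prime})S\preceq I$. A union bound over two nets gives $\|W\|\le C\sqrt m$ outside a rare event.

Since $K-W$ has rank at most $r$, we have $\|K(I-VV')\|\le\|W\|$. Hence $\|F^-G_1'(I-VV')\|\le2\|W\|$, and so $\|(I-VV')G_1\|\le C$. Combining this with (13) and (14), for $C_1$ large,

$$
|V'G_2b|\ge|G_1b|-C|b|-|(G_1-G_2)b|\ge\tfrac5{16}|Gb|-C|b|\ge c\sqrt{\Theta_j}\,|b| .\tag{15}
$$

Let $\mathcal G_j$ be the event that the final bound in (15) holds for all $b$ and that $d_i\varphi_{ij}\le C$ for all $i$. If $\Theta_j<C_1$, let $\mathcal G_j$ be empty. In both cases, $\mathcal G_j^c$ is covered by a rare event and an event whose probability given the data is at most $C/(1+\Theta_j)$.

On $\mathcal G_j$, put $\gamma_j=(G_2'V)^{-1}\beta$ and $b_{ij}=\gamma_j'w_i$. Because $\sum_{\mathcal N_2}w_i\lambda_i'=V'G_2$,

$$
\sum_{i\in\mathcal N_2}b_{ij}\lambda_i=\beta,\qquad\sum_{i\in\mathcal N_2}b_{ij}^2\varphi_{ij}\le C\sum_id_i(\gamma_j'V'SZ_i^+)^2\le C|\gamma_j|^2\le\frac C{\Theta_j}.\tag{16}
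$$

**Step 4: a good combination of the regressors.** On $\mathcal G_j$, the index (4) multiplied by $\gamma_j'$ equals

$$
Q_{jt}=\beta'B_jf_t^-+\xi_{jt},\qquad\xi_{jt}=\sum_{i\in\mathcal N_2}b_{ij}B_je^-_{i,t}.
$$

Approximate $\Delta_0Y_t^-$ by $1_{\mathcal G_0}Q_{0t}+\sum_{j\ge1}1_{\mathcal G_j}(Q_{jt}-B_jY_t^-)$. Since $\sum_{j\le J}B_j=\Delta_J$, the approximation error is $u_t^-+\mathrm{rem}_t^-$, where

$$
\mathrm{rem}_t^-=(\Delta_J-1)u_t^--\sum_{j\ge1}1_{\mathcal G_j^c}B_ju_t^-+1_{\mathcal G_0^c}\beta'B_0f_t^--\sum_{j\ge0}1_{\mathcal G_j}\xi_{jt}.
$$

We bound the second moments of these four terms for $t\in I_3$.

- The first is at most $C2^{-J}\le C\ell^2/T$, because $|\Delta_J-1|\le C|A_J|$.
- The events $\mathcal G_j$ are independent of the values of $u$ in the second term. By (10), it is at most $C\sum_j2^{-j}P(\mathcal G_j^c)$.
- The third is at most $C/(1+\Theta_0)+C/T$. Here we use the Cauchy–Schwarz inequality on the rare event and condition on the data otherwise.
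- Given the coins, Lemma 1 shows that the odd errors of group $\mathcal N_2$ are independent of all the $\mathcal G_j$ and $b_{ij}$. They are also independent across $i$. By (10) and (16), the fourth is at most $C\sum_j2^{-j}/(1+\Theta_j)$.

Assumption 2 gives $\Theta(\omega)\asymp\Theta_j$ on $[\omega_j/2,\omega_j]$. Hence $\sum_j2^{-j}/(1+\Theta_j)\le C\int_0^\pi(1+\Theta)^{-1}d\omega$.

Make the same construction with the signs exchanged, add the two approximations, and divide by $\sqrt2$. This gives a vector $\gamma$ with $|\gamma|^2\le C\ell$ such that

$$
z_t-\gamma'x_t=u_t+(\mathrm{rem}_t^++\mathrm{rem}_t^-)/\sqrt2 .
$$

The remainders are independent of $u_t$. Therefore

$$
E(z_t-\gamma'x_t)^2\le\sigma_\epsilon^2+C\int_0^\pi\frac{d\omega}{1+\Theta(\omega)}+\frac{C\ell^2}T .\tag{17}
$$

**Step 5: learning the combination.** The vector $x_t$ has at most $C\ell^2$ entries. By the definition of $S$, the squared norm of (4) is at most $\sum_id_i(B_jX^-_{i,t})^2$. Moreover, $B_jX^\pm_{i,t}/\sigma_i$ and $B_jY^\pm_t$ have variances at most $CT^{2D}$. So, outside a rare event, $\sum_t|x_t|^2\le(NT)^C$ and $\sum_th_t\le C\ell^3$.

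We always have $\sum_th_t\le m$. The $z_t$ are Gaussian with bounded variance, so $E\max_tz_t^4\le C\ell^2$. It follows that $E\sum_tz_t^2h_t\le C\ell^4$. By (9) and (17), the average of $E(z_t-\hat z_t)^2-\sigma_\epsilon^2$ over $I_3$ obeys the bound in the proposition.

The differenced data are stationary. Hence the $m$ forecasts of $y_{T+1}$ averaged by the method have exactly these $m$ mean square errors. Jensen's inequality completes the proof. This averaging device is standard in universal prediction (see Algoet, 1992). ∎

### A.3 Proof of Proposition 2

If $f$ is revealed and $\alpha$ is an unknown constant, the problem is to estimate a normal mean. So $\mathcal R\ge c/T$. It remains to prove the integral bounds, for which we use the van Trees argument (see Gill and Levit, 1995).

Set $\alpha=0$ and $f=f^\circ+\tilde f$, taking $f^\circ=f$ in part (b). Put $\bar\beta=\beta/|\beta|$ and $g_t=\bar\beta'f_t^\circ$. Reveal everything about the factors except $g_1,\dots,g_T$. The excess error is then $|\beta|^2E(\hat g-g_T)^2$ for some estimator $\hat g$.

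Let the first $D$ values of $\mu_i+e_i$ be i.i.d. normal with a large variance, independent of everything else. Let $\Sigma_i$ be the variance matrix of its $T$ values. As the starting variance grows, $b'\Sigma_i^{-1}b$ decreases to the supremum of $(c'b)^2/\operatorname{var}(c'e_i)$ over linear combinations $c$ of $D$-th differences.

Suppose that $b$ is the restriction of a square-summable sequence with Fourier transform $\hat b$. By the Cauchy–Schwarz inequality, this supremum is at most $\pi^{-1}\int_0^\pi|\hat b|^2/\varphi_i$. Thus, for a given $b$ and a large enough starting variance,

$$
b'\Sigma_i^{-1}b\le\int_0^\pi\frac{|\hat b|^2}{\varphi_i}\,d\omega,\qquad\Sigma_i^{-1}\preceq2M\sigma_i^{-2}I .\tag{18}
$$

Let $\mathcal D$ be the derivative of the log joint density of $g$ and the data, as $g$ moves in direction $b$. Integration by parts gives $E\{(\hat g-g_T)\mathcal D\}=b_T$. Given $f$, the target and the $N$ predictors are independent. Hence

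$$
E(\hat g-g_T)^2\ge\frac{b_T^2}{E\mathcal D^2},\qquad E\mathcal D^2\le C|b|^2+\sum_i\mathcal I_i,
$$

where $\mathcal I_i$ is the expected Fisher information of predictor $i$ in direction $b$.

Suppose that $\sum_i\mathcal I_i\le C\int_0^\pi|\hat b|^2\Psi$ for some function $\Psi\ge0$. Choose

$$
b_t=\frac1\pi\int_0^\pi\frac{\cos\{\omega(t-T)\}}{1+\Psi(\omega)}\,d\omega ,
$$

so that $|\hat b|=1/(1+\Psi)$. Then $E(\hat g-g_T)^2\ge c\int_0^\pi(1+\Psi)^{-1}d\omega$. It only remains to identify $\Psi$.

In part (a), $\mathcal I_i=(\lambda_i'\bar\beta)^2\,b'\Sigma_i^{-1}b$, and (18) gives the result.

In part (b), put $\tilde b=a\sigma_i\Sigma_i^{-1/2}b$. Revealing $\lambda_i$ can only increase the information, so $\mathcal I_i\le s|\tilde b|^2$. This settles the case $a^2T>1$.

Now let $a^2T\le1$. Let $F$ be the $T\times r$ factor matrix, and put $U=a\sigma_i\Sigma_i^{-1/2}F$. The density of $\Sigma_i^{-1/2}X_i$ relative to $N(0,I)$ is

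$$
\mathcal L_U(x)=1-s+sE_\zeta\exp\big(x'U\zeta-|U\zeta|^2/2\big)\ge1/2 .
$$

Write $E_0$ for expectation under $N(0,I)$, and let $\zeta_1,\zeta_2$ be independent copies of $\zeta$. Then

$$
E_0\,\mathcal L_{U_1}\mathcal L_{U_2}=1-s^2+s^2E\exp\langle U_1\zeta_1,U_2\zeta_2\rangle .
$$

Differentiate in each of $U_1$ and $U_2$ in direction $\tilde b\bar\beta'$, at $U_1=U_2=U$. This gives

$$
E_0\dot{\mathcal L}^2=s^2E\Big[(\bar\beta'\zeta_1)(\bar\beta'\zeta_2)\big\{|\tilde b|^2+(\tilde b'U\zeta_1)(\tilde b'U\zeta_2)\big\}e^{\langle U\zeta_1,U\zeta_2\rangle}\Big].
$$

Since $E(\bar\beta'\zeta_1)(\bar\beta'\zeta_2)=0$, we may subtract $1$ from the exponential in the term containing $|\tilde b|^2$. Hence $E_0\dot{\mathcal L}^2\le2s^2|\tilde b|^2\|U\|^2e^{\|U\|^2}$. The information $E_0(\dot{\mathcal L}^2/\mathcal L)$ is at most twice this.

By (18), $\|U\|^2\le2Ma^2\|F\|_F^2$, where $\|F\|_F^2$ is chi-squared with $rT$ degrees of freedom. As $a^2\le1/T$ and $T\ge T_0$, we get $E\|U\|^2e^{\|U\|^2}\le Ca^2T$. Therefore $\mathcal I_i\le Cs^2a^4T\sigma_i^2\,b'\Sigma_i^{-1}b$, and we may take $\Psi=\kappa n$. ∎

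### A.4 Proof of Proposition 3

Fix $\omega$ and write $n=n(\omega)$. The weights $\sigma_i^2/\varphi_i(\omega)$ are at most $M$ and sum to $n$. The matrix $\sum_i\lambda_i\lambda_i'/\varphi_i(\omega)$ has mean $a^2snI/r$, and the variances of its entries sum to at most $Ma^4sn$. By Chebyshev's inequality, $\theta(\omega)\ge ca^2sn$ with probability at least $1-C/(sn)$. On this event,

$$
\Theta(\omega)\ge ca^2sn\min(1,sa^2T).
$$

This is at least $c\kappa n$ if $a^2T\le1$ or $s\ge1/M$.

Now let $a^2T\ge C\ell^2$. Let $b$ be the unit vector proportional to $\operatorname{var}(\Delta_0f_t)\beta$. Then $|\rho_i|\ge ca\delta_i|\zeta_i'b|$, and $\rho_i=0$ when $\delta_i=0$. Hence

$$
\{i:\delta_i=1,\ |\zeta_i'b|\ge1/2\}\subset\mathcal S\subset\mathcal S'\subset\{i:\delta_i=1\}.
$$

Also $E[\zeta\zeta'1\{|\zeta'b|\ge1/2\}]\succeq cI$. Chebyshev's inequality gives $\theta_{\mathcal S}\ge ca^2sn$ and $n_{\mathcal S'}\le2sn$, with probability at least $1-C/(sn)$. Again $\Theta(\omega)\ge c\kappa n$.

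Since $\kappa\le s$, in all cases $E\{1+\Theta(\omega)\}^{-1}\le C/(1+\kappa n)$. Integrate over $\omega$ and apply Proposition 1. The last claim follows from this bound, Proposition 2(b), and $cN\omega^{2D}\le n(\omega)\le MN$. ∎

### A.5 Proof of Proposition 4

Let $\delta\le1$. Constants may now depend on $q$, and those written $C_\delta$ may also depend on $\delta$. For a filter $c$, let $|c|$ be the Euclidean norm of its coefficients. It suffices to prove the bound $C\delta$.

**Filters close to the identity.** For $|\zeta|\le1$ and $0<\varrho<1$, the function $(1-\zeta z)/(1-\varrho\zeta z)$ is bounded by $2$ on the unit circle. Its $L^2$ distance from $1$ is at most $\sqrt{1-\varrho}$. So $P_i(z)/P_i(\varrho z)\to1$ in $L^2$ as $\varrho\to1$, uniformly in $i$. Truncating the power series of $1/P_i(\varrho z)$ gives polynomial multiples of $P_i$ that are as close to $1$ as we wish.

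First choose a multiple $k$ of $P_0$ with $k(0)=1$ and $|k-1|\le\delta$. The spectral density of $k(L)f$ is at most some constant $b_\delta$. Put $\delta'=\delta/\sqrt{b_\delta}$. Then choose a fixed $p\ge\max(q,\deg k)$ such that the convex set

$$
\mathcal F=\{c:\ c(0)=1,\ \deg c\le p,\ \Delta_0\text{ divides }c,\ |c-1|\le\delta'\}
$$

contains, for every $i$, a filter with $\operatorname{var}\{c(L)X_{i,t}\}\le C_\delta\sigma_i^2$.

**The forecast.** Let $\hat c_i$ minimize the mean square of $c(L)X_i^+$ on $I_1$ over $\mathcal F$. Let $1/d_i$ be the minimum of that mean square over all multiples of $\Delta_0$ with $c(0)=1$ and degree at most $q$. Put $Z_i=(\hat c_i(L)X^+_{i,t})_{t\in I_2}$ and

$$
\psi_t=\sum_id_iZ_i\,\hat c_i(L)X^-_{i,t}\in\mathbb R^m .
$$

Run Steps 3 and 4 of the method with the following regressors: lags $0,\dots,p$ of $\psi_t/\sqrt{\Lambda Nm}$, their counterparts with the signs exchanged, and lags $1,\dots,p$ of $z_t$. The constant $\Lambda$ is chosen below.

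**Accuracy of the filters.** For each $i$, take a basis of the multiples of $\Delta_0$ of degree at most $p$ that is orthonormal for $\operatorname{var}\{c(L)X_{i,t}\}$. Apply Lemma 3 and Assumption 4(iii) to the basis and to its pairwise sums and differences. Outside a rare event, every mean square on $I_1$ is within a factor $2$ of the corresponding variance. We work on this event.

Then $d_i\asymp\sigma_i^{-2}$, and the population variance at the filter $\hat c_i$ is at most $C_\delta\sigma_i^2$. Let $\eta_i$ be the error part of $Z_i$. Expanding $\hat c_i$ in the same basis shows that $\sum_id_i(|Z_i|^2+|\eta_i|^2)$ has expectation at most $C_\delta Nm$.

**A good combination.** Let $\mathbf f_t$ stack $f_t,\dots,f_{t-p}$, and let $\mathbf F$ have rows $\mathbf f_t^{+\prime}$ for $t\in I_2$. Then $Z_i=\mathbf F(\hat c_i\otimes\lambda_i)+\eta_i$. Put $H=\sum_id_i\lambda_i\lambda_i'$ and $b=H^{-1}\beta$, so that $|b|\le C/\theta$.

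As in Step 2 of Section A.2, split $\mathbf F=\mathbf F^\circ+\tilde{\mathbf F}$. Let $\Pi$ project out the columns of $\tilde{\mathbf F}$ and of $R=\sum_id_i\eta_i(\hat c_i\otimes\lambda_i)'$. The matrix $\mathbf F^\circ$ is independent of $\Pi$, the $d_i$ and the $\eta_i$. By the law of large numbers, $\mathbf F^{\circ\prime}\Pi\mathbf F^\circ\succeq cmI$ with probability tending to one. Define

$$
v=\Pi\mathbf F^\circ(\mathbf F^{\circ\prime}\Pi\mathbf F^\circ)^{-1}(b',0,\dots,0)' .
$$

Then $v'R=0$, $|v|^2\le C/(m\theta^2)$, and $v'Z_i=\lambda_i'b+v'\eta_i$. Each column of $\mathbf F^\circ$ is white noise, so $\sum_id_i|\mathbf F^{\circ\prime}\Pi\eta_i|^2=O_p(Nm)$. Hence $\sum_id_i(v'\eta_i)^2=O_p\{N/(m\theta^2)\}$. Using $v'R=0$,

$$
v'\psi_t=\beta'f_t^-+\varpi'\mathbf f_t^-+\xi_t,
$$

where

$$
\varpi=\sum_id_i(\lambda_i'b)\,(\hat c_i-1)\otimes\lambda_i,\qquad\xi_t=\sum_id_i(v'Z_i)\,\hat c_i(L)e^-_{i,t}.
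$$

Assumption 4(iv) gives $|\varpi|\le C\delta'$. By Lemma 1, $\xi_t$ has conditional mean zero and conditional variance $O_p\{1/\theta+N/(m\theta^2)\}=o_p(1)$, uniformly in $t$.

Approximate $\Delta_0Y_t^-$ by $k(L)v'\psi_t+\{\Delta_0-k(L)\}Y_t^-$. The error is

$$
u_t^-+\{k(L)-1\}u_t^--\varpi'k(L)\mathbf f_t^--k(L)\xi_t .
$$

With probability tending to one, the sample second moment matrix of $k(L)\mathbf f_t^-$ on $I_3$ has norm at most $Cb_\delta$. So the last three terms have mean square at most $C\delta^2$ on $I_3$, with probability tending to one.

Combine the two signs as before, noting that $\{\Delta_0-k(L)\}Y_t$ is a combination of lags of $z_t$. We obtain a vector $\gamma$ with $|\gamma|^2\le C_\delta(1+\Lambda N/\theta^2)=o(m)$, such that $z_t-\gamma'x_t-u_t$ has mean square at most $C\delta^2$. On the exceptional event take $\gamma=0$. Then

$$
m^{-1}E\Big\{\sum_t(z_t-\gamma'x_t)^2+|\gamma|^2\Big\}\le\sigma_\epsilon^2+C\delta+o(1).
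$$

**Learning the combination.** The matrix of regressors is the sum of two parts. The part that comes from the factors and the lags of $z_t$ has rank at most $C_\delta$. The part $W$ that comes from the errors satisfies $E\|W\|_F^2\le C_\delta m/\Lambda$, by Lemma 1. The norm of the whole matrix is $O_p\{(NT)^C\}$.

Weyl's inequality for singular values therefore gives $\sum_th_t\le\|W\|_F^2+O_p(\ell)$. Assumption 4(iii) implies $\ell=o(T)$. Since $h_t\le1$, the Cauchy–Schwarz inequality yields

$$
m^{-1}E\sum_tz_t^2h_t\le C\{C_\delta/\Lambda+o(1)\}^{1/2}.
$$

Take $\Lambda=C_\delta/\delta^2$, apply (9), and average over origins as in Step 5 of Section A.2. ∎
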